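# Mixing-Free and Signal-Optimal Learning of Gaussian Graphical Models Fails under General Scans

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of a Gaussian graphical model can be recovered from one Glauber trajectory long before the chain mixes. For bounded degree and the uniformly random scan, Tirukkonda and Dasarathy showed that $\widetilde O(\kappa^{-2})$ updates per node suffice, where $\kappa$ is the minimum normalized edge strength. Their bounds depend on conditioning logarithmically or not at all. We prove that no estimator extends these guarantees to general scans, even when the scan is fixed in advance and every update is observed. Call a stretch of the scan that visits all $p$ nodes a round. We construct bounded-degree models with $\kappa\asymp1/\log p$ and polynomial condition number, and a scan of polynomial length, for which $p^{\Omega(1)}$ rounds are necessary. Under the random scan, the same models need only $O(\log^3p)$ updates per node. With constant $\kappa$, and exponential conditioning and scan length, the lower bound rises to $\Omega(p/\log p)$ rounds. Both hard scans can be obtained from the random scan by inserting updates. Conversely, at bounded degree, a polynomial dependence on conditioning suffices for every scan.

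## 1 Introduction

A Gaussian graphical model (GGM) encodes conditional independence in the zeros of a precision matrix $\Theta$. Recent work recovers these zeros from one trajectory of Glauber dynamics, which resamples one node at a time [13–15].

Tirukkonda and Dasarathy [14] give two procedures that are mixing-free and optimal in $\kappa$. For maximum degree $d$ and constant confidence, their budgets per node are
$$
O\Big(\frac{d^2}{\kappa^2}\log\frac{p\rho(E_0+1)}{\kappa}\Big)\quad\text{(LS-DuNeS)},\qquad O\Big(\frac{d^4}{\kappa^2}\log\frac p\kappa\Big)\quad\text{(AU-DuNeS)}.
$$
Here $\rho$ is a local condition number and $E_0$ is the potential of the initial state. Both analyses use the fresh Gaussian innovation carried by a recently updated coordinate, and the authors propose extending this mechanism to other local dynamics.

The simplest such extension keeps the update rule and changes the order of the updates. Under any order chosen independently of the states, each update is still an exact regression with fresh noise. One might therefore expect the same budgets to hold whenever the nodes are visited often enough, with time counted in rounds.

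We show that this is false. A scan that never looks at the states can steer each innovation so that later updates learn almost nothing from it. Our contributions are as follows.

- **Logarithmic dependence on conditioning is unattainable (Theorem 1).** There are two models of degree at most $14$, with $\kappa\asymp1/\log p$ and $\rho=O(p^{32})$, that remain indistinguishable for $p^{1/25}/4$ rounds of a scan of length at most $p^{12}$. The number of rounds is exponential in $1/\kappa$.
- **Without a bound on conditioning, nearly $p$ rounds are needed (Theorem 2).** For degree $14$ and constant $\kappa$, some scans require $\Omega(p/\log p)$ rounds.
- **Polynomial dependence suffices (Theorem 3).** LS-DuNeS succeeds under every scan at a cost of $\widetilde O(\chi d/\kappa^2)$ rounds. Here $\chi=\min\{(9\rho)^{2d},6d^2\mu\}$, and $\mu$ bounds the number of updates of one node in a round.

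The lower bounds are information-theoretic and hold with $E_0=0$. They leave the random-scan theorems of [14] intact and limit how far those theorems can be extended.

**Paper organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives a template for hard instances, which Sections 5 and 6 instantiate. Section 7 contains the upper bound and Section 8 lists open questions. Proofs are in the appendices.

## 2 Related Work

**Learning from dynamics.** Bresler, Gamarnik and Shah [4] introduced the problem for Ising models. The Gaussian case is studied in [13–15], and the search procedure of [14] builds on [9]. The lower bounds in [13, 15] are of order $\kappa^{-2}\log p$ updates per node and involve no conditioning parameter. Gaitonde and Mossel [5] learn Ising models from block and round-robin dynamics, under a condition that keeps update frequencies balanced. Our results show that some such condition is needed for ill-conditioned Gaussian models, whatever the estimator.

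**Extra updates.** Peres and Winkler [12] proved that extra updates cannot delay the mixing of a monotone system from an extremal state. Holroyd [6] gave examples outside that setting in which they can. We ask the analogous question about learning. Our insertions are also in the spirit of the monotone adversaries that shift recovery thresholds in [10].

**Products of projections.** Gaussian Gibbs updates act as orthogonal projections [3]. Slowly rotating projections transport a vector with little loss, a form of the quantum Zeno effect [2]. Paszkiewicz [11] and Kopecká and Müller [7] emulate such rotations by long words in a few projections. We borrow both ideas. We also use the classical dyadic decomposition of a triangular matrix; see [8]. The new step is to combine these tools so that an edge is hidden from every update, including those that do the hiding.

## 3 Setup and Notation

**Notation.** The letters $c,C$ denote positive universal constants, and "large $p$" means larger than a universal constant. Norms are Euclidean or operator norms, and $\|x\|_\Theta^2=x^\top\Theta x$.

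### 3.1 Models and scans

As in [14], $\mathcal M(p,d,\kappa)$ is the set of positive definite $p\times p$ matrices whose graph has maximum degree at most $d$, with $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$ on every edge. We assume $p\ge2d+1$. After rescaling $\Theta$ to unit diagonal, $\rho_{2d}(\Theta)\ge 1$ is the largest eigenvalue of any $2d\times2d$ principal submatrix of $\Theta^{-1}$.

A *scan* is a sequence of labels $I_1,\dots,I_N\in[p]$ chosen independently of the innovations. At time $t$, the coordinate $j=I_t$ is updated by
$$
X_j\leftarrow X_j-(\Theta X)_j/\Theta_{jj}+\Theta_{jj}^{-1/2}\zeta_t,\qquad \zeta_t\overset{\rm iid}{\sim}\mathcal N(0,1).
$$
The estimator sees all labels and all states $X^{(0)},\dots,X^{(N)}$.

**Definition 1 (Rounds and padding).** A scan has $T$ *rounds* if it splits into $T$ consecutive pieces, each containing every label. These rounds have *imbalance* at most $\mu$ if no label occurs more than $\mu$ times in any one of them. A *padding* of a scan is obtained by inserting labels. A scan is *$n$-short* if it has length at most $np$ and at most $n$ of its labels lie in $\{1,2\}$.

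**Definition 2 (Confusable pair).** Let $\mathbb P_0,\mathbb P_1$ be the trajectory laws under $\Theta^0,\Theta^1$, started at $X^{(0)}=0$. The pair is *$(n,N)$-confusable* if the two graphs differ and every $n$-short scan has a padding of length at most $N$ under which $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le n^{-1/2}$.

Under such a padding, Pinsker's inequality shows that every estimator errs on one of the two models with probability at least $(1-n^{-1/4})/2$. Two short scans are of particular interest.

- The scan that repeats $1,\dots,p$ exactly $\lfloor n/2\rfloor$ times is $n$-short. Its padding is deterministic and has $\lfloor n/2\rfloor$ rounds.
- The first $\lfloor np/4\rfloor$ labels of the uniformly random scan are $n$-short with probability at least $1-e^{-n/6}$, by the Chernoff bound.

### 3.2 Moves

For a unit vector $r$, let $P_r=I-rr^\top$. A *move along $r$* replaces a vector $Y$ by $P_rY+\zeta r$, where $\zeta$ is a fresh standard Gaussian. Suppose $Y$ starts at $0$ and undergoes moves along $r_1,\dots,r_t$. By induction, its covariance is $I-RR^\top$ with $R=P_{r_t}\cdots P_{r_1}$. Thus
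$$
\mathbb E\langle z,Y\rangle^2=\|z\|^2-\|P_{r_1}\cdots P_{r_t}z\|^2.\tag{1}
$$

## 4 A Template for Hard Instances

Our constructions use very small matrix entries, which the model class forbids. The template in this section covers them with strong edges, and it reduces confusability to a variance calculation.

**Definition 3 (Gadget).** A *gadget* consists of matrices $U,S,\Gamma$. The columns of $U$ and $S$ are indexed by at most $p/5$ *core* nodes, including $1$ and $2$. The matrix $\Gamma$ is symmetric, acts on the coordinate space $\mathcal H$ indexed by the rows of $U$, and has $\|\Gamma\|\le4$. Put
$$
W=\begin{pmatrix}U\\S\end{pmatrix},\qquad G=W^\top W,\qquad D=U^\top\Gamma U.
$$
We require:

1. $1\le G_{jj}\le6$ and $D_{jj}=0$ for every $j$, and $G_{12}=0<D_{12}\le1$.
2. For $j\ne l$, the number $|G_{jl}|+|D_{jl}|$ is at most $5$. For each $j$, it is nonzero for at most seven values of $l$.

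For every pair $\{j,l\}\neq\{1,2\}$ with $|G_{jl}|+|D_{jl}|>0$, add a *slack* node $k$ and append the row $3(X_k-X_j-X_l)$ to $W$. Give each remaining node $k\in[p]$ the row $X_k$. Call the resulting matrix $\bar W$. For $\epsilon\in(0,1]$, set
$$
\Theta^0=\bar W^\top\bar W+\epsilon I,\qquad\Theta^1=\Theta^0+D/8.
$$
Vectors and matrices are extended by zeros as needed. Write $u_j$ and $w_j$ for the columns of $U$ and $W$. Let $P_j$ be the projection orthogonal to column $j$ of $\bar W$, and let $Z^{(t)}=UX^{(t)}$.

**Proposition 1.** Both matrices lie in $\mathcal M(p,14,D_{12}/560)$ and have spectrum in $[\epsilon,C]$. Their graphs differ exactly in the edge $\{1,2\}$. For every scan of length at most $N$,
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\sum_t\mathbb E_0\langle u_{I_t},\Gamma Z^{(t-1)}\rangle^2.\tag{2}
$$
For $z\in\mathcal H$, we have $\mathbb E_0\langle z,Z^{(t)}\rangle^2\le\|z\|^2$ and
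$$
\mathbb E_0\langle z,Z^{(t)}\rangle^2\le\|z\|^2-\|P_{I_1}\cdots P_{I_t}z\|^2+2N\sqrt\epsilon\,\|z\|^2.\tag{3}
$$

Every column of $\bar W$ has norm at least one. So for $z$ supported on the rows of $W$,
$$
\|P_jz-z\|\le|\langle w_j,z\rangle|.\tag{4}
$$

A *sweep* of a set $B$ of core nodes updates each node of $B$ and each slack node once, in a fixed order. A *relaxation* of $B$ is a succession of identical sweeps. Let $\Pi_B$ be the projection orthogonal to all $w_j$ with $j\in B$.

**Lemma 2 (Relaxation).** Suppose $0<\lambda\le1$ and $\|Wy\|^2\ge\lambda\|y\|^2$ for all $y$ supported on $B$. Let $R$ be the product of the $P_j$ over one sweep of $B$, in any order. Then, for $z$ supported on the rows of $W$,
$$
\|R^\ell z-\Pi_Bz\|\le e^{-c\lambda\ell}\|z\|.
$$

Both results are proved in Appendix A.

## 5 The Dyadic Gadget

By (2), an update is informative only through partial derivatives of the quadratic form whose Hessian is $\Gamma$. The edge to be hidden contributes a term $x_1x_2$ to this form, so updates of $x_1$ see $x_2$.

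We cancel this with a term $-x_1a_2$, where $a_2$ is an accurate copy of $x_2$. Maintaining that copy takes many updates, and each of them now sees $x_1$. A more accurate copy $b_1$ of $x_1$ can cancel this in turn. However, the term $a_2b_1$ would expose $a_2$ to the updates of $b_1$.

We stop this regress by pairing each increment of $a_2$ only with *earlier* increments of $b_1$. A dyadic decomposition achieves this with bounded degree, at the cost of a logarithmic factor in the edge strength.

### 5.1 Cold moves

Accurate copies require updates with very little noise. Let $w$ be a unit vector, and let $g\perp w$ be a coordinate vector that no earlier move has touched. We call $g$ an *ancilla*. A *cold move along $w$ of accuracy $M$* consists of the moves along
$$
r_j=\cos\tfrac{j\pi}{2M}\,w+\sin\tfrac{j\pi}{2M}\,g,\qquad j=0,\dots,M.
$$

**Lemma 3.** A cold move changes $Y$ only within the span of $w$ and $g$. If $\langle g,Y\rangle=0$ beforehand, then $\mathbb E\langle w,Y\rangle^2\le3/M$ afterwards.

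### 5.2 An ideal process

Let $n=2^K$ be the largest power of two with $n^{25}\le p$. A dyadic interval $J\subseteq[n]$ with $|J|>1$ has left and right halves $J^-$ and $J^+$. Let $J(m,k)$ be the dyadic interval of length $2^k$ containing $m$.

There are four *trackers* $a_1,b_1,a_2,b_2$. Tracker $f$ has accuracy $M_f=n^5$ if $f\in\{a_1,a_2\}$, and $M_f=n^{18}$ otherwise. The space $\mathcal H$ has coordinates $x_1,x_2$, together with the following coordinates for each tracker $f$:

- A *record* $f(J)$ for each dyadic interval $J$.
- $K+1$ *ports*. We fix an orthonormal basis $q_{f,0},\dots,q_{f,K}$ of their span whose sum is parallel to a coordinate axis.
- $n(K+2)$ ancillas, one for each cold move of $f$ that can occur below.

Define the unit vectors
$$
v_i=\frac{e_{x_i}+2\sum_{f\in\{a_i,b_i\}}\sum_{k=0}^Kq_{f,k}}{\sqrt{8K+9}},\qquad
\phi_{f,m}=\frac{\sum_{k=0}^K\big(e_{f(J(m,k))}-q_{f,k}\big)}{\sqrt{2K+2}}.
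$$
Each $v_i$ has three nonzero coordinates.

The *ideal process* starts at $Y=0$ and runs for at most $n$ phases. Each phase is assigned a side in $\{1,2\}$, arbitrarily. Phase $m$, with side $i$, has three steps.

1. Move along $v_i$.
2. For $f=a_i,b_i$, make a cold move along $\phi_{f,m}$ of accuracy $M_f$.
3. For all four trackers $f$ and all $k$ with $2^k\mid m$, make a cold move along $q_{f,k}$ of accuracy $M_f$.

Let $\Gamma$ be the Hessian of
$$
Q=x_1x_2-a_1([n])\,x_2-x_1\,a_2([n])+F(a_1,b_2)+F(a_2,b_1),
$$
where
$$
F(a,b)=\sum_{J:\,|J|>1}\Big[a(J^+)\,b(J^-)+\big(a(J)-a(J^-)-a(J^+)\big)\,b(J)\Big].
$$
Each row of $\Gamma$ has at most four nonzero entries, all equal to $\pm1$, so $\|\Gamma\|\le4$. Every term of $Q$ couples opposite sides, and no term involves a port or an ancilla.

**Proposition 4.** Consider the ideal process just before any move along a vector $r$, including the moves that make up a cold move. For every coordinate $h$ in the support of $r$,
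$$
\mathbb E(\Gamma Y)_h^2\le\begin{cases}3n^{-3}&\text{if }h\in\{x_1,x_2\},\\ 3n^{-16}&\text{if }h\in\{a_1([n]),a_2([n])\},\\ 0&\text{otherwise.}\end{cases}
$$

### 5.3 Realization by single-site updates

Each tracker $f$ receives its own linear circuit. Number its coordinates $h=1,\dots,H$. List as $r^1,\dots,r^A$ all the directions that can occur in its cold moves. For $j\in[A]$, create nodes $g_{j,0},\dots,g_{j,H}$ and $s_{j,1},\dots,s_{j,H}$. For $j\in[A]$ and $h\in[H]$, give $S$ the rows
$$
X_{g_{j,h}}-X_{g_{j,h-1}},\qquad X_{s_{j,h}}-X_{s_{j-1,h}}-r^j_hX_{g_{j,h}},
$$
where $X_{s_{0,h}}:=0$. We call $g_{j,0}$ the *driver* of $r^j$, and $o_h:=s_{A,h}$ the *output* for coordinate $h$. When all these rows vanish, the outputs form the vector $\sum_jX_{g_{j,0}}r^j$. The circuit has $O(n^2K^2M_f)$ nodes and rows, hence at most $\sigma_f:=n^3M_f$ of each for large $p$.

The core nodes are $1$, $2$ and the nodes of the four circuits. With $\eta=n^{-110}$, define
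$$
UX=X_1v_1+X_2v_2+\eta\sum_hX_{o_h}e_h,
$$
where $h$ ranges over the coordinates of all trackers.

A move along $v_i$ is implemented by $n$ sweeps of $\{i\}$, each beginning with $i$. A move along a direction $r$ of tracker $f$ is implemented by $n\sigma_f\eta^{-2}$ sweeps of a set $B(r)$. This set contains the driver of $r$ and all non-driver nodes of the circuit, except the outputs $o_h$ with $r_h=0$.

**Lemma 5.** For large $p$, the triple $(U,S,\Gamma)$ is a gadget with $D_{12}=1/(8K+9)$. Let $R$ be the product of the $P_j$ over the relaxation that implements a move along $r$. Then $\|Rz-P_rz\|\le2n^{21}\eta\|z\|$ for all $z\in\mathcal H$.

### 5.4 Lower bound at polynomial conditioning

**Theorem 1.** For all large $p$, the class $\mathcal M(p,14,c/\log p)$ contains an $(n,p^{12})$-confusable pair with $n\ge p^{1/25}/2$. Both matrices have spectrum in $[p^{-32},C]$.

The proof, in Appendix B, expands each label $1$ or $2$ of the given scan into one phase. Lemma 5 then transfers Proposition 4 to the bound (2).

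**Remark 1.** For these models $\rho_{2d}=O(p^{32})$ and $E_0=0$. Under the random scan, either procedure of [14] therefore recovers the graph from $O(\log^3p)$ updates per node. For general scans of length $N$, Theorem 1 rules out every guarantee of the form $\mathrm{poly}(1/\kappa)\,(p\rho N)^{o(1)}$ rounds, already at degree $14$.

## 6 The Binary Gadget

Our second construction has constant edge strength. It wraps each update of node $1$ or $2$ in a slow rotation that removes the innovation from view. Earlier rotations are made much slower than later ones, so the noise they leave is too small for later updates to resolve. A binary encoding provides exponentially many rotation angles from $O(p)$ nodes.

Let $L=\lfloor p/31\rfloor$ and $\eta=2^{-L}$. The matrix $W$ is a direct sum of two copies, one for each side $i\in\{1,2\}$. A copy has $2L+1$ rows, with coordinate vectors $\mathbf x,\mathbf a_1,\dots,\mathbf a_L,\mathbf b_1,\dots,\mathbf b_L$. Put $\mathbf a_0=0$ and $\mathbf b_0=\eta\mathbf x$. Its columns are as follows.

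| Node | Column |
|---|---|
| node $i$ | $\mathbf x-\mathbf a_L$ |
| *link* $l$, for $l\in[L]$ | $\mathbf b_l-\mathbf b_{l-1}$ |
| *switch* $(l,\beta)$, for $l\in[L]$ and $\beta\in\{0,1\}$ | $\mathbf a_l-2\mathbf a_{l-1}-\beta\mathbf b_l$ |

Write $\mathbf x_i$ for the vector $\mathbf x$ of side $i$. Let $U$ consist of the rows $\mathbf x_1,\mathbf x_2$, and let $\Gamma$ exchange these two vectors. By inspection, this is a gadget for large $p$, with $D_{12}=1$.

For $s=\sum_{l=1}^L\beta_l2^{-l}$, let $B_s$ contain the links of side $i$ and its switches $(l,\beta_l)$. For a power of two $M$, an *$M$-wrapped update of $i$* has three steps.

1. Relax $B_0,B_{1/M},\dots,B_{1-1/M}$ in turn.
2. Update node $i$.
3. Relax the same sets in reverse order.

Each relaxation uses $L^4\eta^{-2}$ sweeps.

**Lemma 6.** Let $p$ be large and $M\le2^{L/3}$. Let $R$ be the product of the $P_j$ over an $M$-wrapped update of $i$. Then $\|R\mathbf x_i-\mathbf x_i\|\le C/M$ and $R\mathbf x_{3-i}=\mathbf x_{3-i}$.

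**Theorem 2.** For all large $p$, the class $\mathcal M(p,14,1/560)$ contains an $(n,2^p)$-confusable pair with $n\ge cp/\log p$. Both matrices have spectrum in $[2^{-p},C]$.

The proofs are in Appendix C.

**Remark 2.** AU-DuNeS recovers these graphs from $O(p\log p)$ uniformly random updates. Yet after suitable insertions into $cp^2/\log p$ uniformly random updates, no estimator can do so.

## 7 Recovery under Every Scan

Both constructions combine poor conditioning with high imbalance. The next lemma shows that both are needed. It replaces the regenerated rows of [14], whose frequency depends on the random scan.

Fix $\rho\ge\rho_{2d}(\Theta)$ and a scan whose rounds have imbalance at most $\mu$. Put
$$
\chi=\min\{(9\rho)^{2d},\,6d^2\mu\}.
$$

**Lemma 7.** Let $\Theta\in\mathcal M(p,d,\kappa)$ have unit diagonal, and let $u$ be supported on a set $A$ of size $2d$. Let $t$ be a time in round $k+1$. Conditionally on the trajectory before round $k$, the variable $u^\top X^{(t)}$ is Gaussian with variance at least $\|u\|^2/\chi$.

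**Theorem 3.** Let $\Theta\in\mathcal M(p,d,\kappa)$, let $\|X^{(0)}\|_\Theta^2\le E_0$, and let $\delta\in(0,1)$. Suppose the scan has
$$
T\ge\frac{C\chi d}{\kappa^2}\log\frac{p\chi\rho(E_0+1)}\delta
$$
rounds. Run LS-DuNeS on the first update of each node in each even round, with threshold $\kappa/\sqrt{32\chi}$. It recovers the graph with probability at least $1-\delta$.

The proofs are in Appendix D.

## 8 Discussion

At bounded degree, Theorems 1 and 3 show that the worst-case cost of a general scan is polynomial in $\min\{\rho,\mu\}$. Under the uniformly random scan, [14] shows that conditioning need not cost anything. Fresh innovations alone therefore do not explain mixing-free recovery. The scan must also leave those innovations in directions that later updates can detect.

We have not optimized the exponents, and those in Theorems 1 and 3 are far apart. We do not know whether Theorem 1 holds with constant $\kappa$. Our hard scans are designed for the pair of models and use a deterministic start. Stationary starts, and independent labels with unequal probabilities, are natural cases to study next.

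## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] Y. Aharonov, M. Vardi. Meaning of an individual "Feynman path". *Phys. Rev. D* 21, 1980.

[3] Y. Amit. On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. *J. Multivariate Anal.* 38, 1991.

[4] G. Bresler, D. Gamarnik, D. Shah. Learning graphical models from the Glauber dynamics. arXiv:1410.7659.

[5] J. Gaitonde, E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. arXiv:2311.09197.

[6] A. E. Holroyd. Some circumstances where extra updates can delay mixing. *J. Stat. Phys.* 145, 2011.

[7] E. Kopecká, V. Müller. A product of three projections. *Studia Math.* 223, 2014.

[8] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

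[9] S. Misra, M. Vuffray, A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. COLT, 2020.

[10] A. Moitra, W. Perry, A. S. Wein. How robust are reconstruction thresholds for community detection? STOC, 2016.

[11] A. Paszkiewicz. In the Amemiya–Ando problem 3 is enough. arXiv:1208.0905.

[12] Y. Peres, P. Winkler. Can extra updates delay mixing? arXiv:1112.0603.

[13] E. Shen, T. Wu, M. Majid, A. Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.

[14] V. Tirukkonda, G. Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559.

[15] V. Tirukkonda, A. Rayas, G. Dasarathy. Local and mixing-based algorithms for Gaussian graphical model selection from Glauber dynamics. arXiv:2412.18594.

# Appendices

## A Proofs for the Template

**Proof of Proposition 1.** Since $I+\Gamma/8\succeq0$, both matrices dominate $\epsilon I$. They have the same diagonal, with entries in $[1,70]$.

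A slack row adds $9$ to the entry of the pair it covers, so that entry lies in $[4,14]$ in both matrices. It also joins the slack node to each member of the pair by an entry $-9$. The only other nonzero off-diagonal entry is $\Theta^1_{12}=\Theta^1_{21}=D_{12}/8$. A core node has at most seven core neighbors and seven slack neighbors. This proves the claims about the graphs and edge strengths. Gershgorin's theorem bounds the spectrum from above.

At an update of $j$, both conditional laws have variance $1/\Theta_{jj}$, and their means differ by $(DX)_j/(8\Theta_{jj})$. Their divergence is therefore $(DX)_j^2/(128\Theta_{jj})$. Since $(DX)_j=\langle u_j,\Gamma Z\rangle$, the chain rule gives (2).

Let $\widetilde W$ be $\bar W$ stacked on $\sqrt\epsilon I$, so that $\Theta^0=\widetilde W^\top\widetilde W$. Under $\Theta^0$, an update of $j$ acts on $\widetilde WX$ as a move along the normalized $j$th column of $\widetilde W$. Hence (1) applies with the corresponding projections $\widetilde P_j$, and it gives the bound $\|z\|^2$.

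The norm $\|\widetilde P_j-P_j\|$ is the sine of the angle between the two columns, which is at most $\sqrt\epsilon$. The two products of projections thus differ by at most $N\sqrt\epsilon$, and (3) follows. ∎

**Proof of Lemma 2.** Let $B^+$ be $B$ together with all slack nodes, and let $V$ be the span of the corresponding columns of $\bar W$. The slack columns span the coordinates of the slack rows. So, on vectors supported on the rows of $W$, the projection onto $V^\perp$ equals $\Pi_B$. Since $R$ fixes $V^\perp$ pointwise and preserves $V$, it suffices to bound $R$ on $V$.

Let $y$ be supported on $B^+$. Then $\|y_B\|\le\lambda^{-1/2}\|\bar Wy\|$. Each slack entry of $y$ is the sum of two core entries and one third of an entry of $\bar Wy$. Since degrees are bounded, $\|y\|^2\le C\lambda^{-1}\|\bar Wy\|^2$. Writing $\hat w_j$ for the normalized columns of $\bar W$, we obtain
$$
\sum_{j\in B^+}\langle\hat w_j,z\rangle^2\ge c\lambda\|z\|^2\qquad(z\in V).
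$$

Apply the factors of $R$ to $z$ in turn, and let $\delta_j\hat w_j$ be the component removed by $P_j$. Then
$$
\langle\hat w_j,z\rangle=\delta_j+\sum_{l\text{ before }j}\langle\hat w_j,\hat w_l\rangle\delta_l.
$$
The matrix of this system has at most $15$ nonzero entries in each row and column, each of modulus at most one. Its norm is therefore at most $15$, and
$$
c\lambda\|z\|^2\le225\sum_j\delta_j^2=225\big(\|z\|^2-\|Rz\|^2\big).
$$
Iterating proves the lemma. ∎

## B Proofs for the Dyadic Gadget

**Proof of Lemma 3.** The first claim is immediate. Put $\theta=\pi/(2M)$ and $r_j^\perp=\sin(j\theta)w-\cos(j\theta)g$. After move $j$, the component of $Y$ in the plane is $\zeta_jr_j+y_jr_j^\perp$, where
$$
y_0=0,\qquad y_{j+1}=y_j\cos\theta+\zeta_j\sin\theta.
$$
Since $r_M^\perp=w$, the final value of $\langle w,Y\rangle$ is $y_M$. It satisfies $\mathbb Ey_M^2\le M\theta^2\le3/M$. ∎

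**Proof of Proposition 4.** *Step 1: the records.* The records of $f$ change only during cold moves along the vectors $\phi_{f,m}$. Such a move adds the same amount to every $f(J)$ with $m\in J$. So at all times
$$
f(J)=f(J^-)+f(J^+)\qquad(|J|>1).\tag{5}
$$
Moreover, at the end of phase $m-1$ we have $f(J)=0$ whenever $\min J\ge m$.

*Step 2: the tracking error.* Fix $f\in\{a_i,b_i\}$. Let $\Delta_m$ be the value of $f([n])-x_i$ at the end of phase $m$, with $\Delta_0=0$. If phase $m$ belongs to the other side, then $\Delta_m=\Delta_{m-1}$.

Otherwise, consider the state just after the cold move along $\phi_{f,m}$. Neither $x_i$ nor the records of $f$ change again in this phase. Let $m_k=\min J(m,k)-1$. If $m_k>0$, the last cold move along $q_{f,k}$ occurred in step 3 of phase $m_k$. Let $\pi_k$ be the value of $\langle q_{f,k},Y\rangle$ that it left, and put $\pi_k=0$ if $m_k=0$.

Since the end of phase $m_k$, the value $\langle q_{f,k},Y\rangle$ has gained twice the increment of $x_i$ and lost the increment of $f([n])$. The latter increment equals $f(J(m,k))$. Therefore
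$$
f(J(m,k))-\langle q_{f,k},Y\rangle=2(\Delta_m-\Delta_{m_k})-\pi_k.
$$
Summing over $k$ gives
$$
\Delta_m=\frac1{K+1}\sum_{k=0}^K\Big(\Delta_{m_k}+\frac{\pi_k}2\Big)+\frac{\langle\phi_{f,m},Y\rangle}{\sqrt{2K+2}}.
$$
By Lemma 3 and $K\ge1$, we have $\|\Delta_m\|_{L^2}\le\max_{m'<m}\|\Delta_{m'}\|_{L^2}+\sqrt{3/M_f}$. Hence
$$
\mathbb E\Delta_m^2\le3n^2/M_f.\tag{6}
$$

*Step 3: the derivatives.* By symmetry, let phase $m$ have side $1$. Throughout it, $x_2$ and the records of $a_2,b_2$ keep their values from the end of phase $m-1$. Ports and ancillas have zero rows in $\Gamma$. The other coordinates in the support of a move are $x_1$ and the records $a_1(J),b_1(J)$ with $m\in J$. First,
$$
\frac{\partial Q}{\partial x_1}=x_2-a_2([n]),\qquad\frac{\partial Q}{\partial a_1([n])}=b_2([n])-x_2.
$$
So (6) gives the first two bounds.

Next let $m\in J\ne[n]$, and let $P$ be the parent of $J$. Then
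$$
\frac{\partial Q}{\partial a_1(J)}=\mathbf 1\{J=P^+\}\,b_2(P^-)+b_2(J)-b_2(P).
$$
This formula also holds for $J=\{m\}$, because then $b_2(J)=0$. If $J=P^+$, it vanishes by (5). If $J=P^-$, it equals $-b_2(P^+)$, which is zero because $\min P^+>m$.

Finally, for $m\in J$,
$$
\frac{\partial Q}{\partial b_1(J)}=\mathbf 1\{|J|>1\}\big(a_2(J)-a_2(J^-)-a_2(J^+)\big)+\mathbf 1\{J=P^-\}\,a_2(P^+),
$$
where the last term is absent for $J=[n]$. Both terms vanish by Step 1. ∎

**Proof of Lemma 5.** There are $O(n^{21})\le p/5$ core nodes. The diagonal of $G$ lies in $[1,3]$, and $|G_{jl}|+|D_{jl}|\le2$ for $j\ne l$.

A circuit node that is not an output has at most four neighbors. An output has at most two neighbors in its circuit, at most four through $D$, and at most one through $U^\top U$. Nodes $1$ and $2$ have four neighbors each. The diagonal of $D$ vanishes. Also $G_{12}=\langle v_1,v_2\rangle=0$ and $D_{12}=\langle v_1,\Gamma v_2\rangle=1/(8K+9)$. So we have a gadget.

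For $r=v_i$, apply Lemma 2 with $B=\{i\}$ and $\lambda=1$. The error is $e^{-cn}\le\eta$.

Now let $r=r^j$ be a direction of tracker $f$, and write $B=B(r)$ and $\sigma=\sigma_f$. Define $y^*$ to be $1$ on $g_{j,0},\dots,g_{j,H}$, to be $r_h$ on $s_{j',h}$ for $j'\ge j$, and to be zero elsewhere. It is supported on $B$, and
$$
Sy^*=0,\qquad Uy^*=\eta r,\qquad\|y^*\|^2\le\sigma.
$$

Every $y$ supported on $B$ has the form $\alpha y^*+y'$, where $y'$ vanishes on all drivers. Solving the circuit expresses each entry of $y'$ as a combination of the entries of $Sy'=Sy$, with coefficients in $[-1,1]$. Hence
$$
\|y'\|\le\sigma\|Wy\|,\qquad\|Uy'\|\le\eta\sigma\|Wy\|.\tag{7}
$$
It follows that $\eta|\alpha|\le\|Uy\|+\|Uy'\|\le2\|Wy\|$, and so $\|y\|\le3\sqrt\sigma\,\eta^{-1}\|Wy\|$. Lemma 2 with $\lambda=\eta^2/(9\sigma)$ now gives $\|Rz-\Pi_Bz\|\le e^{-cn}\|z\|$.

It remains to compare $\Pi_B$ with $P_r$. We have $\Pi_Br=0$, because $Wy^*=\eta r$. For $z\in\mathcal H$ orthogonal to $r$, (7) gives
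$$
|\langle z,Wy\rangle|=|\langle z,Uy'\rangle|\le\eta\sigma\|z\|\|Wy\|
$$
for every $y$ supported on $B$. Thus $\|\Pi_Bz-z\|\le\eta\sigma\|z\|$. Since $\sigma\le n^{21}$, the claim follows. ∎

**Proof of Theorem 1.** Use the dyadic gadget with $\epsilon=n^{-800}\ge p^{-32}$. Proposition 1 and Lemma 5 give the claims about the matrices. By the choice of $n$, we have $n>p^{1/25}/2$, and $p\le n^{26}$ for large $p$.

*Padding.* Fix an $n$-short scan. If its $m$th label in $\{1,2\}$ is $i$, replace that label by the relaxations implementing phase $m$ with side $i$. These begin with the label $i$, so the result is a padding. Call the other original labels *idle*. There are at most $n^{27}$ of them.

There are at most $n^{20}$ moves, and each uses at most $n^{22}\eta^{-2}$ sweeps of length at most $p$. The total length is thus at most
$$
N:=2n^{68}\eta^{-2}=2n^{288}\le p^{12},
$$
and $N\sqrt\epsilon\le\eta$.

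*Comparison with the ideal process.* Consider the product in (3) at the start of a relaxation. Group its factors into earlier relaxations and idle labels. On $\mathcal H$, each relaxation is within $2n^{21}\eta$ of the corresponding $P_r$ by Lemma 5. Each idle label is within $\eta$ of the identity by (4).

All factors are contractions, and each $P_r$ preserves $\mathcal H$, so these errors add. Their total is at most $3n^{41}\eta$. Comparing (3) with (1) for $z=\Gamma e_h$ gives
$$
\mathbb E_0(\Gamma Z)_h^2\le\mathbb E(\Gamma Y)_h^2+Cn^{41}\eta,\tag{8}
$$
where $Y$ is the ideal state just before the corresponding move.

While a move along $r$ is being implemented, $Z$ changes only on the support of $r$. The matrix $\Gamma$ has no nonzero entry with both indices in that support. So $(\Gamma Z)_h$ stays constant for $h$ in the support, and for these $h$ the bound (8) holds throughout the relaxation.

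*Divergence.* Only nodes $1$, $2$ and the outputs have $u_j\neq0$. An update of $i\in\{1,2\}$ contributes at most $\mathbb E_0(\Gamma Z)_{x_i}^2$ to (2). An update of $o_h$ contributes $\eta^2\mathbb E_0(\Gamma Z)_h^2$, and a relaxation updates $o_h$ only if $r_h\ne0$. By (8) and Proposition 4, the contributions are as follows.

- Nodes $1$ and $2$ are updated at most $n^2$ times in total. They contribute at most $n^2(3n^{-3}+Cn^{41}\eta)\le C/n$.
- At most $2n^6$ moves have $a_1([n])$ or $a_2([n])$ in their support, and each uses $n^9\eta^{-2}$ sweeps. Over all outputs, the first term of (8) therefore contributes at most $2n^6\cdot n^9\cdot3n^{-16}=6/n$.
- Over all outputs, the second term of (8) contributes at most $N\eta^2\cdot Cn^{41}\eta\le C/n$.
- Idle labels contribute at most $4\eta^2$ each, since $\|\Gamma e_h\|^2\le4$.

The sum is at most $C/n\le n^{-1/2}$. ∎

## C Proofs for the Binary Gadget

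**Proof of Lemma 6.** Every column used is orthogonal to $\mathbf x_{3-i}$, which proves the second claim. For the first, we work on side $i$.

On the rows $\mathbf b_l,\mathbf a_l$, the $2L$ columns of $B_s$ form a unit triangular matrix. Forward substitution shows that its inverse has entries of modulus at most $2^L$. Hence Lemma 2 applies with $\lambda=\eta^2/(4L^2)$, and each relaxation agrees with $\Pi_{B_s}$ up to an error $e^{-cL^2}\le M^{-2}$.

The vector
$$
\tau_s=\mathbf x+\eta\sum_{l=1}^L\big(\mathbf b_l+\lfloor2^ls\rfloor\,\mathbf a_l\big)
$$
is orthogonal to all these columns. So, on the $2L+1$ rows of this side, $\Pi_{B_s}$ is the projection onto $\hat\tau_s=\tau_s/\|\tau_s\|$.

The vector $\tau_s$ is within $\eta\sqrt{2L}\le M^{-2}$ of $\mathbf x+s\sum_l2^{l-L}\mathbf a_l$. Normalization is $1$-Lipschitz on vectors of norm at least one. Thus $\|\hat\tau_0-\mathbf x\|\le M^{-2}$, and for $|s-s'|\le1/M$ we have $\|\hat\tau_s-\hat\tau_{s'}\|\le4/M$. Consequently
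$$
\|\Pi_{B_{s'}}\hat\tau_s-\hat\tau_{s'}\|=\tfrac12\|\hat\tau_s-\hat\tau_{s'}\|^2\le8/M^2.
$$
Finally, $\langle\mathbf x-\mathbf a_L,\tau_s\rangle=1-s$. By (4), the update of $i$ moves $\hat\tau_{1-1/M}$ by at most $1/M$.

Follow the path $\mathbf x,\hat\tau_0,\dots,\hat\tau_{1-1/M},\dots,\hat\tau_0,\mathbf x$ through the factors of $R$. These factors are contractions, so the errors add, to a total of at most $C/M$. ∎

**Proof of Theorem 2.** Let $\Lambda$ be the power of two in $[L^6,2L^6)$. Let $n$ be the largest integer with $\Lambda^{n+1}\le2^{L/3}$, so that $cp/\log p\le n\le L$. Put $M_m=\Lambda^{n+1-m}$ and $\epsilon=2^{-8L}$. Proposition 1 gives the claims about the matrices.

In an $n$-short scan, replace the $m$th label in $\{1,2\}$ by its $M_m$-wrapped update. For large $p$, the result has length at most $N:=2^{3L}$, and $N\sqrt\epsilon=\eta$.

Suppose the $m$th wrapped update has side $i$. By (4), each original label outside $\{1,2\}$ moves $\mathbf x_{3-i}$ by at most $\eta$. By Lemma 6 and (3), at the start of this wrapped update,
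$$
\mathbb E_0\langle\mathbf x_{3-i},Z\rangle^2\le C\Big(\sum_{m'<m}\frac1{M_{m'}}+np\eta\Big)\le\frac C{\Lambda M_m}.
$$
The variable $\langle\mathbf x_{3-i},Z\rangle=\langle\mathbf x_i,\Gamma Z\rangle$ stays constant during the wrapped update.

Only two of the nodes updated there have $u_j\ne0$. Node $i$ has $u_j=\mathbf x_i$ and is updated once. The first link has $u_j=-\eta\mathbf x_i$ and is updated $2M_mL^4\eta^{-2}$ times. The wrapped update therefore contributes at most $CL^4/\Lambda$ to (2).

Each remaining label contributes at most $\eta^2$. Altogether,
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le CnL^{-2}+np\eta^2\le C/n\le n^{-1/2}.\qquad∎
$$

## D Proofs for Recovery under Every Scan

**Proof of Lemma 7.** Read the scan backwards from time $t$ to the start of round $k$, beginning with $z=0$. At a label $j$, put $\delta=(u-\Theta z)_j$ and then add $\delta e_j$ to $z$. Unrolling the update rule shows that $\delta$ is the coefficient of that step's innovation in $u^\top X^{(t)}$. So the conditional variance is $V=\sum\delta^2$.

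Every $j\in A$ is encountered. Just before its first encounter changes $z$, we have
$$
u_j=\delta+(\Theta z)_j.\tag{9}
$$
At most $2d\mu$ updates of neighbors of $j$ have been read by then, and $|\Theta_{jl}|\le1$. Cauchy–Schwarz gives $u_j^2\le(1+2d\mu)V$. Hence $\|u\|^2\le6d^2\mu V$.

For the other bound, note that each step increases $2u^\top z-\|z\|_\Theta^2$ by $\delta^2$. So $\|z\|_\Theta^2\le2u^\top z$ throughout. Also $\|z_A\|\le\sqrt\rho\,\|z\|_\Theta$, by the definition of $\rho_{2d}$.

Order $A$ by first encounter, and let $\alpha_l$ be the norm of $u$ on the first $l$ elements. Before the $l$th element is encountered, $z_A$ is supported on the first $l-1$. Therefore $\|z\|_\Theta\le2\sqrt\rho\,\alpha_{l-1}$. Since $|(\Theta z)_j|\le\|z\|_\Theta$, (9) gives
$$
\alpha_l\le\sqrt V+3\sqrt\rho\,\alpha_{l-1}.
$$
With $\alpha_0=0$, we conclude that $\|u\|\le(3\sqrt\rho)^{2d}\sqrt V$. ∎

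**Proof of Theorem 3.** Given Lemma 7, we follow the argument of [14]. The statistic is invariant under rescaling of the coordinates, so assume that $\Theta$ has unit diagonal. Let $m=\lfloor T/2\rfloor$, and let $\ell$ be the logarithm in the statement.

Fix a node $i$ and a set $A\not\ni i$ of size $2d$. There are at most $p^{2d+1}$ such pairs. Let $\xi_r$ be the value of $X_A$ at the selected update of $i$ in round $2r$, and let $\zeta_r$ be that update's innovation. Put
$$
V=\frac1m\sum_{r=1}^m\xi_r\xi_r^\top,\qquad s=\frac1m\sum_{r=1}^m\xi_r\zeta_r.
$$
Each of the following four events fails with probability at most $\delta/4$.

*Upper spectral bound.* Updates act on $\Theta^{1/2}X$ as moves. So the mean of $X^{(t)}$ has potential at most $E_0$, and its covariance is at most $\Theta^{-1}$. Hence $\mathbb E(X^{(t)}_j)^2\le\rho(E_0+1)$. Apply Markov's inequality to the diagonal entries of $V$, with a union bound over pairs of nodes. This gives $\|V\|\le\lambda_+:=8dp^2\rho(E_0+1)/\delta$ for all $(i,A)$.

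*Lower spectral bound.* For a unit vector $u$, Lemma 7 bounds the conditional expectation of $\exp(-\chi(u^\top\xi_r)^2)$, given the first $2r-2$ rounds, by $3^{-1/2}$. Therefore
$$
\mathbb P\big(u^\top Vu<1/(4\chi)\big)\le e^{m/4}3^{-m/2}\le e^{-m/4}.
$$
Take a net of the sphere with radius $1/(16\chi\lambda_+)$ and at most $(48\chi\lambda_+)^{2d}$ points. Since $m\ge Cd\ell$, a union bound covers all net points and all $(i,A)$. Together with the upper bound, this gives $V\succeq\lambda_-I$ with $\lambda_-:=1/(8\chi)$.

*Noise term.* We use [1, Theorem 1]. For predictable $\xi_r$, conditionally standard Gaussian $\zeta_r$ and fixed $\lambda>0$, it states that with probability at least $1-\delta'$,
$$
(ms)^\top(\lambda I+mV)^{-1}(ms)\le\log\det(I+mV/\lambda)+2\log(1/\delta').
$$
Take $\lambda=m\lambda_-$ and $\delta'=\delta/(4p^{2d+1})$. With the spectral bounds, this gives $s^\top V^{-1}s\le Cd\ell/m\le\kappa^2\lambda_-/64$ for all $(i,A)$, when the constant in the theorem is large enough.

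*Noise energy.* Chi-square concentration gives $\frac1m\sum_r\zeta_r^2\in[3/4,5/4]$ for all $i$.

Assume that all four events hold and that $A$ contains the neighbors of $i$. The residual variance $\hat\sigma^2=\frac1m\sum_r\zeta_r^2-s^\top V^{-1}s$ lies in $[1/2,2]$. The least-squares coefficients satisfy
$$
|\hat\beta_j+\Theta_{ij}|\le\tfrac18\kappa\sqrt{\lambda_-(V^{-1})_{jj}},\qquad(V^{-1})_{jj}\le1/\lambda_-.
$$
The LS-DuNeS statistic is $|\hat\beta_j|/\big(\hat\sigma\sqrt{(V^{-1})_{jj}}\big)$. It is therefore at most $\frac{\sqrt2}8\kappa\sqrt{\lambda_-}$ for non-neighbors, and at least $\frac7{8\sqrt2}\kappa\sqrt{\lambda_-}$ for neighbors. The threshold $\kappa\sqrt{\lambda_-}/2=\kappa/\sqrt{32\chi}$ separates the two cases.

By [14, Proposition 1], the DuNeS search returns the true graph whenever this separation holds for every $i$ and every such $A$. ∎
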